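\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\jj}{\mathbf{j}}
\title{Limits to Invariant Differencing of Seasonally Co-integrated Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and McElroy (2021) factor a co-integrated Vector Autoregression (VAR) into a stable part and a difference operator that carries exactly the unit roots. Their commuting first order factors are invariant under every similarity transformation that fixes the model, and they leave the higher order seasonal case open. This paper determines how far such invariance extends for real VAR polynomials with regular unit roots. There is no obstacle when there is one lag or when the unit roots are real. For each conjugate pair of unit roots, however, we construct uniformly well conditioned VAR(2) models whose only invariant difference operator has norm exponential in the dimension. For a single pair this order of growth is optimal. We also study rules for exact differencing that commute with aggregation into autonomous subsystems. With at least two lags and a non-real unit root allowed, such a rule for all models of up to $m$ series can be analytic if and only if $m=1$, continuous if and only if $m\le 7$, and locally bounded if and only if $m\le 11$. Here regularity is required only while the co-integrating ranks stay fixed.
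\end{abstract}

\section{Introduction}

Seasonal unit roots have been part of the analysis of co-integrated series since Hylleberg et al.\ (1990), and Johansen and Schaumburg (1999) gave the likelihood theory for the Vector Autoregression (VAR). Applying a scalar seasonal difference to every component of a co-integrated series removes too much and leaves a noninvertible process. An alternative is to factor the VAR polynomial as $\Phi(z)=\Upsilon(z)\Delta(z)$, where $\Upsilon$ is stable and the matrix difference operator $\Delta$ carries exactly the unit roots.

Roy and McElroy (2021) develop this idea at frequency zero, with $\Delta(z)=I-Uz$ and $U$ idempotent, and combine it with the parameterization of stable polynomials in Roy et al.\ (2019). For the VAR(1), their Proposition 1 singles out a factorization that is unchanged by every similarity transformation fixing the model. They observe that the first order construction also works at seasonal frequencies, with a periodic matrix $U$, and they propose the higher order seasonal case for future study.

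The existence of some factorization follows from the Smith form (Gohberg et al., 1982). The difficulty is to select one, since any unimodular polynomial equal to $I$ at zero can be moved between the factors. Much is known about the structure of unit root processes; see the state space canonical form of Bauer and Wagner (2012) and the inversion theorem of Franchi and Paruolo (2019). Howlett and Beare (2026) decompose first order processes by spectral projections, even on Banach space. These results do not select a real polynomial factor acting on the observed series of a higher order model, and we know of no earlier lower bound for that problem.

We consider two requirements on the selection. The first is the invariance of Roy and McElroy. The second is that, when some linear combinations of the series form an autonomous VAR, differencing and aggregating can be done in either order. Throughout, the polynomials are real, the unit roots are regular, and the other roots are stable. Both requirements are easy to meet with one lag or with real unit roots. When at least two lags and a non-real unit root are allowed, our main results are:
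\begin{enumerate}
\item There are VAR(2) models of dimension $4n$, with conditioning bounded in $n$, whose only invariant exact difference operator has norm at least a constant times $2^n$. For one conjugate pair of unit roots, as in quarterly data, an upper bound exponential in the dimension holds as well (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item A selection that commutes with aggregation can be analytic only for one series, continuous only for up to seven, and locally bounded only for up to eleven. This is so even if it uses the error covariance, and even though regularity is asked only at fixed co-integrating ranks. All three limits are attained (Theorem \ref{thm:threshold}).
\end{enumerate}

Several tools are borrowed. That bounded divided differences force a matrix function to be holomorphic is shown by Niemiec (2012); Kaliuzhnyi-Verbovetskyi and Vinnikov (2014) treat the related principle for functions of matrices of all sizes. We also use the algebra of two projections (Avron et al., 1994) and the smooth functional calculus of Dyn'kin (1975) and Helffer and Sj\"ostrand (1989). Our degree count over the quaternions is in the spirit of Ojanguren and Sridharan (1971). In control theory, Bumby et al.\ (1981) found related obstacles to choosing a real feedback as a function of parameters.

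\section{First Order Processes and Real Unit Roots}

\subsection{Factorization}

Fix a lag bound $k$ and a finite subset $\Omega$ of the unit circle that is closed under conjugation. Put $\delta_\Omega(z)=\prod_{\omega\in\Omega}(1-z/\omega)$. Let $\mathfrak M^{m}$ be the set of real $m\times m$ polynomials
\[
\Phi(z)=I-\Phi_1z-\cdots-\Phi_kz^k
\]
for which $\delta_\Omega(z)\Phi(z)^{-1}$ has no pole in $|z|\le1$. Equivalently, the zeros of $\det\Phi$ in the closed disc lie in $\Omega$ and are {\it regular}: the multiplicity $r_\omega\ge0$ of $\omega$ equals $\dim\ker\Phi(\omega)$. A {\it rank class} is obtained by fixing $m$ and all the $r_\omega$. The model is $\Phi(B)Y_t=Z_t$, where $B$ is the backshift operator and $Z_t$ is white noise with positive definite covariance $\Sigma$.

A polynomial is {\it stable} if it is nonsingular on $|z|\le1$. An {\it exact difference operator} for $\Phi$ is a real matrix polynomial $\Delta$, of any degree, such that $\Delta(0)=I$, all zeros of $\det\Delta$ lie in $\Omega$, and
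\[
\Phi(z)=\Upsilon(z)\Delta(z)
\]
for a stable polynomial $\Upsilon$. Necessarily $\det\Delta(z)=\prod_\omega(1-z/\omega)^{r_\omega}$ and $\ker\Delta(\omega)=\ker\Phi(\omega)$.

We write $\|\cdot\|$ for the operator norm and $\|\Phi\|_\infty=\max_{|z|\le1}\|\Phi(z)\|$, which bounds every coefficient of $\Phi$. The conditioning of the model is measured by
\[
\kappa(\Phi)=\|\Phi\|_\infty\,\|\delta_\Omega\Phi^{-1}\|_\infty\ge1 .
\]
The second factor is the largest gain of the filter from the errors to the fully differenced series. The letter $C$ denotes constants that depend only on $\Omega$ and $k$.

With a dot denoting the derivative in $z$, define
\[
P_\omega=P_\omega(\Phi)=\lim_{z\to\omega}(z-\omega)\,\Phi(z)^{-1}\dot\Phi(z).
\]
This is an idempotent matrix with range $\ker\Phi(\omega)$; see the Appendix. For $\omega=1$ it is the projector in the permanent--transitory decomposition of Proietti (1997).

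Unit roots can be removed one frequency at a time. Given $\omega\in\Omega$, let $\delta(z)=1-z/\omega$ if $\omega$ is real, and $\delta(z)=(1-z/\omega)(1-z/\bar\omega)$ otherwise.

\begin{Proposition}\label{prop:step}
Let $\Phi\in\mathfrak M^m$ and let $P$ be any idempotent with range $\ker\Phi(\omega)$. Suppose that $D$ and $D^\#$ are real matrix polynomials of degree at most $\deg\delta$ such that, for a constant $\gamma\ne0$,
\begin{equation}\label{eq:step}
D^\#D=\gamma\,\delta\,I,\qquad D(\omega)P=0,\qquad (I-P)D^\#(\omega)=0 .
\end{equation}
Put $\Delta=D(0)^{-1}D$. Then $\Phi\Delta^{-1}$ belongs to $\mathfrak M^m$ and is nonsingular at $\omega$ and $\bar\omega$. At every other $\nu\in\Omega$ the multiplicity $r_\nu$ is unchanged, and
\begin{equation}\label{eq:update}
P_\nu(\Phi\Delta^{-1})=\Delta(\nu)P_\nu(\Phi)\Delta(\nu)^{-1}.
\end{equation}
\end{Proposition}

Applying such a step at each frequency, in a fixed order, produces an exact difference operator of degree at most $|\Omega|$ and a stable factor of degree at most $k$. At a real frequency one can take
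\begin{equation}\label{eq:real}
D=I-\omega zP_\omega,\qquad D^\#=I-\omega z(I-P_\omega).
\end{equation}

\subsection{Invariance and aggregation}

Following Proposition 1 of Roy and McElroy (2021), call an exact difference operator {\it invariant} if it commutes with every real nonsingular matrix that commutes with $\Phi(z)$ for all $z$.

A {\it rule up to dimension $m$} assigns an exact difference operator $\Delta_{\Phi,\Sigma}$ to each model $(\Phi,\Sigma)$ with $\Phi\in\mathfrak M^p$ and $p\le m$. It is {\it continuous}, or {\it locally bounded}, if each coefficient of $\Delta_{\Phi,\Sigma}$ has that property as a function of $(\Phi,\Sigma)$ on each rank class. It is {\it analytic} if each coefficient is real analytic along every real analytic curve of models in a rank class.

Let $L$ be real with full row rank. If $L\Phi(z)=\tilde\Phi(z)L$, then $LY_t$ is an autonomous VAR with polynomial $\tilde\Phi$ and errors $LZ_t$. Examples are a change of units, and a group of series whose equations do not involve the others. A rule is {\it coherent} if, for all such $L$,
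\begin{equation}\label{eq:coherent}
L\,\Phi=\tilde\Phi\,L\quad\Longrightarrow\quad L\,\Delta_{\Phi,\Sigma}=\Delta_{\tilde\Phi,\,L\Sigma L'}\,L .
\end{equation}
It is {\it equivariant} if \eqref{eq:coherent} holds for square $L$. An equivariant rule that does not use $\Sigma$ always returns invariant operators.

\begin{Proposition}\label{prop:easy}
Suppose that $k=1$ or that $\Omega\subset\{1,-1\}$. Then up to every dimension there is a coherent rule that is continuous and analytic, does not use $\Sigma$, and satisfies $\|\Delta_{\Phi,\Sigma}\|_\infty\le C\kappa(\Phi)^4$.
\end{Proposition}

For $k=1$ this rule is the commuting factorization of Roy and McElroy. Theorem \ref{thm:threshold} will show that in all other cases a coherent analytic rule is impossible already for two series.

\section{The Seasonally Co-integrated VAR($k$)}

In this section $k\ge2$, and $\Omega$ contains a point $\omega=c+is$ with $s>0$. Thus $\delta(z)=1-2cz+z^2$. Put $x=(z-c)/s$, so that $\delta=s^2(1+x^2)$ and $z=\omega$ corresponds to $x=i$.

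\subsection{Factorization}

For a complex idempotent $P$ write $2P-I=S+iT$ with $S$ and $T$ real. Idempotence is equivalent to
\begin{equation}\label{eq:ST}
S^2-T^2=I,\qquad ST+TS=0 .
\end{equation}
The matrix $M=T^2$ commutes with $S$ and $T$, so its generalized eigenspaces are invariant under both.

We give two solutions of \eqref{eq:step}, each valid on part of the spectrum of $M$. On the spectral subspace for the nonzero eigenvalues, put
\[
J=T^{-1}(I-S),\qquad D_1=I+xJ,\qquad D_1^\#=I-xJ .
\]
On the spectral subspace for the eigenvalues of modulus less than one, define $\sigma=(I+M)^{1/2}$ by the binomial series, and put
\begin{gather*}
E=\tfrac12(I+\sigma^{-1}S),\qquad N=-(I+\sigma)^{-1}TE,\\
D_0=I+xN+x^2E,\qquad D_0^\#=I-xN+x^2(I-E).
\end{gather*}
Extend each polynomial by zero on the complementary spectral subspace.

A {\it cutoff} is a real polynomial $\Psi$ in $M$ that is the identity on the generalized eigenspaces with $|\lambda|<1/4$ and zero on those with $|\lambda|>3/4$. Given a cutoff, let
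\[
D=\Psi D_0+(I-\Psi)D_1,\qquad D^\#=\Psi D_0^\#+(I-\Psi)D_1^\# .
\]
Although the first condition in \eqref{eq:step} is nonlinear, it survives this mixing.

\begin{Proposition}\label{prop:seasonal}
The polynomials $D$ and $D^\#$ satisfy \eqref{eq:step} with $\gamma=s^{-2}$. Their coefficients are continuous in the pair $(P,\Psi)$ and have norm at most $(1+\|\Psi\|)(2+\|P\|)^{Cm}$. If $P$ is Hermitian, the bound improves to $C(1+\|\Psi\|)$. If $(\tilde P,\tilde\Psi)$ is a second pair and a real matrix $L$ satisfies $LP=\tilde PL$ and $L\Psi=\tilde\Psi L$, then $LD=\tilde DL$.
\end{Proposition}

Two choices of the pair $(P,\Psi)$ give the following rules.

\begin{Theorem}\label{thm:upper}
Up to every dimension there are continuous equivariant rules of the following two kinds, both with $\deg\Delta\le|\Omega|$ and $\deg\Upsilon\le k$.
\begin{enumerate}
\item[(i)] The first does not use $\Sigma$, so its operators are invariant. If $\Omega$ contains exactly one non-real conjugate pair, then $\|\Delta_{\Phi,\Sigma}\|_\infty\le\{2\kappa(\Phi)\}^{Cm}$ for $\Phi\in\mathfrak M^m$.
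\item[(ii)] The second uses $\Sigma$ and satisfies $\|\Sigma^{-1/2}\Delta_{\Phi,\Sigma}\Sigma^{1/2}\|_\infty\le C$.
\end{enumerate}
\end{Theorem}

\subsection{An exponential lower bound}

We now show that the exponential growth in part (i) cannot be avoided. The first step is to realize every solution of \eqref{eq:ST} by a VAR(2).

\begin{Proposition}\label{prop:model}
Let the real $m\times m$ matrices $S,T$ satisfy \eqref{eq:ST}. Let $0<\epsilon<1$ be such that $\epsilon S^2$ has spectral radius less than $s$. Then
\begin{equation}\label{eq:model}
\Phi(z)=\delta(z)I-\epsilon z\{sT+(z-c)(I-S)\}
\end{equation}
belongs to $\mathfrak M^m$ and has no unit roots other than $\omega$ and $\bar\omega$. Moreover $\ker\Phi(\omega)$ is the range of $P=(I+S+iT)/2$.
\end{Proposition}

Let $\jj$ be the real $2\times2$ rotation through a right angle. The matrices $\alpha I_2+\beta\jj$ with $\alpha,\beta$ real form a field $\mathbb K$ isomorphic to $\mathbb C$, and we regard a matrix over $\mathbb K$ as a real matrix of twice the size. We keep $\jj$ distinct from the scalar $i$. For an $n\times n$ matrix $A$ over $\mathbb K$, the real $4n\times4n$ matrices
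\[
S=\begin{pmatrix}I&\jj A\\ \jj A&-I\end{pmatrix},\qquad
T=\begin{pmatrix}0&A\\-A&0\end{pmatrix}
\]
satisfy \eqref{eq:ST}, with $S^2=\mathrm{diag}(I-A^2,I-A^2)$. Let $\Phi_A$ be the polynomial \eqref{eq:model}, with $\epsilon$ as in Proposition \ref{prop:model}. Since $S$ and $T$ have trace zero, $r_\omega=\mathrm{tr}\,P=2n$ for every $A$.

\begin{Proposition}\label{prop:unique}
If $A$ has real entries and distinct real eigenvalues, all greater than one, then $\Phi_A$ has exactly one invariant exact difference operator. It is $I-U_Az$, where
\begin{equation}\label{eq:U}
U_A=\begin{pmatrix}(c-s\jj)I&2sA^{-1}\\0&(c+s\jj)I\end{pmatrix}.
\end{equation}
\end{Proposition}

Since $U_A^2-2cU_A+I=0$, the matrix $U_A$ is periodic when $\omega$ is a root of unity. The operator thus has the form that Roy and McElroy anticipated. However, the model involves only $A$, whereas the operator involves $A^{-1}$.

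\begin{Theorem}\label{thm:lower}
Let $n\ge1$, $b\ge4$ and $\epsilon=s/(6b^2)$. Let $A$ be upper bidiagonal, with diagonal entries $1+j/n$ for $j=1,\ldots,n$ and with superdiagonal entries $b$. The VAR(2) polynomial $\Phi_A$, of dimension $4n$, satisfies
\[
\|\Phi_A\|_\infty\le5,\qquad \|\delta\,\Phi_A^{-1}\|_\infty\le60b^2/s^2 ,
\]
and its only invariant exact difference operator $I-U_Az$ has
\[
\|U_A\|\ge s\,(b/2)^{n-1}.
\]
If invariance is not required, $\Phi_A$ has an exact difference operator with $\|\Delta\|_\infty\le C$, $\|\Upsilon\|_\infty\le C$ and $\|\Upsilon^{-1}\|_\infty\le Cb^2$.
\end{Theorem}

The growth is visible in the differenced data. Take $\Sigma=I$ and $b=4$. The stationary process $\delta(B)Y_t$ has covariance bounded uniformly in $n$. The stationary process $(I-U_AB)Y_t$ has lag one moving average coefficient $\Phi_1-U_A$, where $\|\Phi_1\|\le5$ is the norm of the first autoregressive coefficient. Its covariance matrix therefore has an eigenvalue of order at least $4^n$.

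Suppose that $\Omega$ has exactly one non-real pair. Let $W(m,K)$ be the supremum, over $\Phi\in\mathfrak M^m$ with $\kappa(\Phi)\le K$, of the infimum of $\|\Delta\|_\infty$ over invariant exact difference operators. Theorems \ref{thm:upper} and \ref{thm:lower} give
\begin{equation}\label{eq:rate}
C^{-1}m\log K\le\log W(m,K)\le C\,m\log K\qquad(m\ge8,\ K\ge C).
\end{equation}

\subsection{Aggregation}

Theorem \ref{thm:lower} concerns growing dimension. Coherence leads to an obstacle in fixed dimension, and access to $\Sigma$ does not remove it.

\begin{Theorem}\label{thm:threshold}
Let $k\ge2$ and let $\Omega$ contain a non-real point. There is a coherent rule up to dimension $m$ that is
\begin{enumerate}
\item[(i)] analytic, if and only if $m=1$;
\item[(ii)] continuous, if and only if $m\le7$;
\item[(iii)] locally bounded, if and only if $m\le11$.
\end{enumerate}
When the rule exists, it can be chosen not to use $\Sigma$ and to have $\deg\Delta\le|\Omega|$ and $\deg\Upsilon\le k$. The nonexistence statements place no restriction on degrees.
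\end{Theorem}

The limits in (ii) and (iii) come from the four-dimensional models $\Phi_\tau$ with $\tau\in\mathbb K$. For real $\tau>1$ their operator must contain the entry $2s/\tau$. Coupling two such models makes a continuous rule holomorphic in $\tau$, and coupling three does the same for a locally bounded rule. This is impossible, because $\tau=0$ is a model in the same rank class. In the other direction, the minimal polynomial of $M$ has at most $m/4$ roots in the upper half plane. Below dimensions eight and twelve, this leaves room for a suitable cutoff.

\section{Discussion}

Exact differencing extends continuously to higher order seasonal models with regular unit roots, without increasing the order of the stable factor. The invariance of the first order factorization extends only at a worst case cost that is exponential in the dimension. Coherence with aggregation is compatible with continuity only up to seven series.

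For an analyst who needs only independence of the coordinate system, Theorem \ref{thm:upper}(ii) provides a remedy, which is to let the difference operator depend on the error covariance. At frequency zero this is unnecessary, by Proposition \ref{prop:easy}.

The lower bounds come from specially structured models and do not describe typical ones. With several conjugate pairs, as in monthly data, the lower bound of Theorem \ref{thm:lower} and all of Theorem \ref{thm:threshold} hold. We have not proved the upper bound in \eqref{eq:rate} in that case.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs and additional remarks}

We first record the properties of $P_\omega$. Expand $\Phi(z)^{-1}=R/(z-\omega)+R_0+O(z-\omega)$. Multiplying by $\Phi$ on either side gives
\begin{equation}\label{eq:laurent}
\Phi(\omega)R=R\,\Phi(\omega)=0,\qquad P_\omega=R\,\dot\Phi(\omega)=I-R_0\Phi(\omega).
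\end{equation}
Thus $P_\omega$ maps into $\ker\Phi(\omega)$ and is the identity there. Since $R=(\delta_\Omega\Phi^{-1})(\omega)/\dot\delta_\Omega(\omega)$, we have $\|P_\omega\|\le C\kappa(\Phi)$.

Also $P_\omega=(2\pi i)^{-1}\oint\Phi^{-1}\dot\Phi\,dz$ over a small circle about $\omega$. For nearby polynomials in the same rank class, the circle encloses $r_\omega$ zeros of the determinant, and all of them are at $\omega$. The same integral therefore applies, and $P_\omega$ is continuous and analytic on rank classes.

Finally, $L\Phi=\tilde\Phi L$ implies $LP_\omega(\Phi)=P_\omega(\tilde\Phi)L$. If one step of Proposition \ref{prop:step} satisfies $LD=\tilde DL$, then $L\Delta=\tilde\Delta L$ and $L\Phi\Delta^{-1}=\tilde\Phi\tilde\Delta^{-1}L$. Hence coherence and equivariance can be checked one step at a time. So can continuity and analyticity, because each step maps a rank class into a rank class.

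\bigskip
\noindent{\bf Proof of Proposition \ref{prop:step}.}
By \eqref{eq:step}, $D$ is nonsingular away from $\omega$ and $\bar\omega$, and
\begin{equation}\label{eq:inverse}
\Delta=\gamma^{-1}D^\#(0)D,\qquad \Delta^{-1}=D^\#D(0)/(\gamma\delta).
\end{equation}
We have $\Phi(\omega)D^\#(\omega)=\Phi(\omega)PD^\#(\omega)=0$. The real polynomial $\Phi D^\#$ is therefore divisible by $\delta$, and $\Phi\Delta^{-1}$ is a polynomial of degree at most $k$ that equals $I$ at zero. Its inverse $\Delta\Phi^{-1}$ has residue $\Delta(\omega)R=\Delta(\omega)PR=0$ at $\omega$, so it has no pole at $\omega$ or $\bar\omega$. Elsewhere $\Delta$ is nonsingular, so multiplicities and orders of poles are unchanged.

Let $R_\nu$ be the residue of $\Phi^{-1}$ at $\nu$. Then the residue of $\Delta\Phi^{-1}$ is $\Delta(\nu)R_\nu$. Multiplying by the derivative of $\Phi\Delta^{-1}$ at $\nu$ and using $R_\nu\Phi(\nu)=0$ gives \eqref{eq:update}. $\quad\Box$

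\bigskip
\noindent{\bf Proof of Proposition \ref{prop:easy}.}
If $k=1$, then $P_\omega$ is the spectral projector of $\Phi_1$ for the eigenvalue $1/\omega$. The matrix $U=\sum_\omega\omega^{-1}P_\omega$ is real, $(\Phi_1-U)U=0$, and $\Phi_1-U$ has spectral radius less than one. Hence $\Phi(z)=\{I-(\Phi_1-U)z\}(I-Uz)$, and $I-Uz$ is an exact difference operator.

If $\Omega\subset\{1,-1\}$, apply Proposition \ref{prop:step} with \eqref{eq:real} at each point of $\Omega$. The first factor has norm at most $C\kappa$. The second, if there is one, has norm at most $C\kappa^3$ by \eqref{eq:update} and \eqref{eq:inverse}. In both cases the remaining claims follow from the remarks above. $\quad\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:seasonal}.}
Where $T$ is invertible, \eqref{eq:ST} gives $J=(I+S)T^{-1}$ and $J^2=T^{-1}(I-S^2)T^{-1}=-I$. Thus $D_1^\#D_1=(1+x^2)I$. At $x=i$,
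\begin{equation}\label{eq:D1}
D_1=2iT^{-1}(I-P),\qquad D_1^\#=-2iPT^{-1}.
\end{equation}

Where $\sigma$ is defined, it commutes with $S$ and $T$, and $\sigma^2=S^2$. Hence $E^2=E$, $S=\sigma(2E-I)$ and $TE=(I-E)T$. It follows that $NE=N$, $EN=0$ and $N^2=0$, and multiplying out gives $D_0^\#D_0=(1+x^2)I$. At $x=i$,
\[
D_0=I-E+iN=2(I+\sigma)^{-1}(I-E)(I-P),\qquad D_0^\#=E-iN=2PE(I+\sigma)^{-1}.
\]
Since $\Psi$ commutes with $P$, the last two conditions in \eqref{eq:step} follow. So does the first on the generalized eigenspaces with $\lambda=0$ or $|\lambda|\ge1$, where $\Psi$ is $I$ or $0$.

On the remaining spectral subspace both constructions apply. There $JS=-SJ$, and so
\[
(I-E)J=JE=T^{-1}(I-\sigma)E=N,
\]
because $(I-\sigma)(I+\sigma)=-T^2$. Consequently $(EJ)^2=0$, $D_0=(I-xEJ)D_1$ and $D_0^\#=D_1^\#(I+xEJ)$. As $\Psi$ commutes with all these matrices,
\[
D=(I-x\Psi EJ)D_1,\qquad D^\#=D_1^\#(I+x\Psi EJ).
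\]
Therefore $D^\#D=D_1^\#D_1=(1+x^2)I$, which completes \eqref{eq:step}.

Let $F_\rho$ be the spectral projector of $M$ for $|\lambda|<\rho$. Choose $\rho_1\in(1/8,1/4)$ and $\rho_0\in(3/4,7/8)$ that are not moduli of eigenvalues. Then $\Psi=\Psi F_{\rho_0}$ and $I-\Psi=(I-\Psi)(I-F_{\rho_1})$. Since $T^{-1}=M^{-1}T$, the coefficients of $D$ and $D^\#$ are fixed polynomial expressions, of degree one in $\Psi$, in the matrices $S,T,\Psi$ and
\begin{equation}\label{eq:three}
\sigma^{-1}F_{\rho_0},\qquad (I+\sigma)^{-1}F_{\rho_0},\qquad M^{-1}(I-F_{\rho_1}).
\end{equation}
Each of these three equals $(2\pi i)^{-1}\oint f(u)(uI-M)^{-1}du$. For the first two the circle is $|u|=\rho_0$, and $f(u)$ is $(1+u)^{-1/2}$ or $\{1+(1+u)^{1/2}\}^{-1}$. For the third the circle is $|u|=\rho_1$ and $f(u)=-1/u$. In each case $|f|\le8$. The same radii serve for nearby $M$, which proves continuity.

Let $w(\rho)=\prod_{j=1}^m\bigl|\rho-|\lambda_j|\bigr|$, where $\lambda_j$ are the eigenvalues of $M$. A nonsingular $m\times m$ matrix $X$ satisfies $\|X^{-1}\|\le\|X\|^{m-1}/|\det X|$, so
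\begin{equation}\label{eq:resolvent}
\|(uI-M)^{-1}\|\le(1+\|M\|)^{m-1}/w(\rho)\qquad(|u|=\rho\le1).
\end{equation}
The Korkin--Zolotarev theorem states that the modulus of a monic polynomial of degree $m$ has mean at least $(\ell/4)^m$ over any interval of length $\ell$. We may therefore choose both radii with $w\ge32^{-m}$. Since $\|M\|\le4\|P\|^2$, the first bound follows. If $P$ is Hermitian, then $\|S\|,\|T\|\le1$ and $T$ is skew-symmetric. In that case $M$ is symmetric and the matrices \eqref{eq:three} have norm at most $8$, which gives the second bound.

Lastly, if $L$ is real and $LP=\tilde PL$, then $LS=\tilde SL$ and $LT=\tilde TL$. Hence $Lf(M)=f(\tilde M)L$ for every $f$ holomorphic near the two spectra. With $L\Psi=\tilde\Psi L$ this gives $LD=\tilde DL$. $\quad\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:upper}.}
(i) Remove the real unit roots first, by \eqref{eq:real}. At each non-real pair let $P$ be the matrix $P_\omega$ of the current quotient, and use the cutoff
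\[
\Psi=\int_{1/4}^{3/4}w(\rho)F_\rho\,d\rho\Big/\int_{1/4}^{3/4}w(\rho)\,d\rho .
\]
It commutes with similarity transformations, so the rule is equivariant. By \eqref{eq:resolvent}, $\|w(\rho)F_\rho\|\le(1+\|M\|)^{m-1}$. At a given $M$ the integrand is continuous in $M$ for all but finitely many $\rho$, and dominated convergence shows that $\Psi$ is continuous. The Korkin--Zolotarev bound gives $\|\Psi\|\le8^m(1+\|M\|)^{m-1}$. If there is one non-real pair, then $\|P\|\le(2\kappa)^C$ at that step, by \eqref{eq:update}. Proposition \ref{prop:seasonal} and \eqref{eq:inverse} give the stated bound.

(ii) Fix an even smooth function $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. At every step, including those in \eqref{eq:real}, use the Hermitian projector onto the kernel in place of $P_\omega$. It is continuous on rank classes. At non-real pairs take $\Psi=\phi(M)$, which is continuous in the symmetric matrix $M$ and has norm at most one. The resulting operator $\Delta^o_\Phi$ is continuous, commutes with orthogonal changes of coordinates, and has norm at most $C$. Put
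\[
\Delta_{\Phi,\Sigma}=\Sigma^{1/2}\,\Delta^o_{\Sigma^{-1/2}\Phi\Sigma^{1/2}}\,\Sigma^{-1/2}.
\]
This rule is equivariant, because $(L\Sigma L')^{-1/2}L\Sigma^{1/2}$ is orthogonal for nonsingular $L$. $\quad\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:model}.}
Write $\Phi=aI-\epsilon zV$, where $a=\delta-\epsilon z(z-c)$ and $V=sT-(z-c)S$. Let $\Phi^\#=aI+\epsilon zV$. By \eqref{eq:ST}, $V^2=\delta S^2-s^2I$. Also $a^2+\epsilon^2z^2s^2=\delta(z)\,\delta((1-\epsilon)z)$. Hence
\begin{equation}\label{eq:Gamma}
\Phi\,\Phi^\#=\delta\,\Gamma,\qquad \Gamma(z)=\delta((1-\epsilon)z)\,I-\epsilon^2z^2S^2 .
\end{equation}
For $|z|\le1$, the point $(1-\epsilon)z$ is at distance at least $\epsilon$ from both $\omega$ and $\bar\omega$, and at least $s$ from one of them. Thus $|\delta((1-\epsilon)z)|\ge\epsilon s$, and $\Gamma$ is stable. It follows that $\delta\Phi^{-1}=\Phi^\#\Gamma^{-1}$ has no pole in the closed disc. Finally, $\Phi(0)=I$ and $\Phi(\omega)=-2i\epsilon s\omega(I-P)$. $\quad\Box$

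\bigskip
\noindent{\bf Proof of Proposition \ref{prop:unique}.}
An invariant exact difference operator exists by Theorem \ref{thm:upper}(i). Let $\Delta$ be any such operator. Diagonalizing $A$ gives a real similarity that turns $\Phi_A$ into the direct sum of the $4\times4$ polynomials $\Phi_\tau$, where $\tau$ runs over the eigenvalues of $A$. Changing the sign of one block commutes with this sum. Hence $\Delta$ is block diagonal in these coordinates, and each block $\Delta_\tau$ is an invariant exact difference operator for $\Phi_\tau$.

In one block, $S/\sqrt{\tau^2-1}$ and $T/\tau$ are anticommuting square roots of $-I_4$. We can therefore identify $\mathbb R^4$ with the quaternions so that $S$ and $T$ act by left multiplication. Right multiplications by nonzero quaternions commute with $\Phi_\tau$, and hence with $\Delta_\tau$. So each coefficient of $\Delta_\tau$ is a left multiplication, and is either zero or nonsingular. This gives $\deg\det\Delta_\tau=4\deg\Delta_\tau$. Since $\det\Delta_\tau=\delta^2$, each block has degree one, and $\Delta=I-Uz$ for a real matrix $U$.

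From $\Delta(\omega)P=0$ we get $UP=\bar\omega P$. The matrix $T$ is invertible, and \eqref{eq:D1} gives $JP=iP$. Thus the real matrix $U-(cI-sJ)$ annihilates $P$, and hence also its imaginary part $T/2$. Therefore $U=cI-sJ$. Computing
\[
J=T^{-1}(I-S)=\begin{pmatrix}\jj I&-2A^{-1}\\0&-\jj I\end{pmatrix}
\]
gives \eqref{eq:U}. $\quad\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:lower} and of \eqref{eq:rate}.}
We have $\|T\|=\|A\|\le b+2$, $\|S\|\le b+3$ and $\|S^2\|\le1+(b+2)^2\le3b^2$. So $\epsilon\|S^2\|\le s/2$, and Proposition \ref{prop:model} applies. Both $\|\Phi_A\|_\infty$ and $\|\Phi_A^\#\|_\infty$ are at most $4+\epsilon(3b+10)\le5$. By \eqref{eq:Gamma}, $\|\Gamma^{-1}\|_\infty\le2/(\epsilon s)=12b^2/s^2$. This proves the first display.

The upper right entry of $A^{-1}$ has modulus $b^{n-1}/\prod_j(1+j/n)\ge b^{n-1}2^{-n}$. Proposition \ref{prop:unique} gives uniqueness, and $\|U_A\|\ge2s\|A^{-1}\|\ge s(b/2)^{n-1}$.

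For the last assertion, perform the single step at $\omega$ as in the proof of Theorem \ref{thm:upper}(ii). Then $D$, $D^\#$ and $\Delta$ have norm at most $C$, and
\[
\Upsilon=s^2\,\Phi_AD^\#D(0)/\delta,\qquad \Upsilon^{-1}\Gamma=\Delta\Phi_A^\#/\delta .
\]
Both right sides are polynomials, since the left sides have no pole at $\omega$ or $\bar\omega$. Exact division by $\delta$ of a polynomial of degree at most four increases its norm by at most a constant factor. Hence $\|\Upsilon\|_\infty\le C$ and $\|\Upsilon^{-1}\|_\infty\le Cb^2$.

The upper bound in \eqref{eq:rate} is Theorem \ref{thm:upper}(i). For the lower bound take $n=\lfloor m/4\rfloor$ and $\Phi=\Phi_A\oplus I_{m-4n}$, for which $\kappa(\Phi)\le Cb^2$. An invariant operator for $\Phi$ is block diagonal with first block $I-U_Az$. Choose $b=(K/C)^{1/2}$. $\quad\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:threshold}.}
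A rule restricts to a rule up to any smaller dimension. We prove the nonexistence statements first.

\medskip
\noindent{\it No analytic rule for $m=2$.}
For real $\theta$, take $S=\sin\theta\,\mathrm{diag}(1,-1)$, $T=\cos\theta\,\jj$ and $\epsilon=s/11$ in \eqref{eq:model}, with $\Sigma=I$. This is an analytic curve of bivariate models with $r_\omega=1$. Let $\Delta^\theta$ be the operator assigned by a coherent analytic rule. Conjugation by the orthogonal matrix $\jj$ replaces $\theta$ by $-\theta$, so $\jj\Delta^\theta=\Delta^{-\theta}\jj$.

The degree of $\Delta^\theta$ takes some value for uncountably many $\theta$. By analyticity, all higher coefficients vanish identically. Let $G(\theta)$, the coefficient of $z^p$, be the last one that does not. At $\theta=\pi/2$ we have $P=\mathrm{diag}(1,0)$, so the first column of $\Delta^\theta$ is a nonzero real polynomial divisible by $\delta$. Hence $p\ge2$. Since $\det\Delta^\theta=\delta$ has degree less than $2p$, we have $\det G(\theta)=0$ for all $\theta$.

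Write $G(\theta)=\theta^\ell\{G_0+O(\theta)\}$ with $G_0\ne0$. Then $G_0$ has rank one and $\jj G_0=(-1)^\ell G_0\jj$. Its kernel is a real line preserved by a rotation through a right angle, which is impossible.

\medskip
\noindent{\it No continuous rule for $m=8$ and no locally bounded rule for $m=12$.}
Consider a coherent rule with $m\ge8$. We claim that in dimension four it does not use $\Sigma$. Apply \eqref{eq:coherent} to the model $(\Phi\oplus\Phi,\Sigma_1\oplus\Sigma_2)$. The choices $L=(I,0)$ and $L=(0,I)$ show that its operator is $\Delta_{\Phi,\Sigma_1}\oplus\Delta_{\Phi,\Sigma_2}$. The choice $L=(I,I)$ shows that the two blocks are equal. This proves the claim, and so the rule returns invariant operators in dimension four.

Fix $\epsilon=s/11$. If the eigenvalues of $A$ over $\mathbb K$ have modulus less than three, then $S^2$ has spectral radius less than ten and Proposition \ref{prop:model} applies. For each $n$ these models $\Phi_A$ lie in one rank class. For $\tau\in\mathbb K$ with $|\tau|<3$, let $\Delta_\tau$ be the operator assigned to $\Phi_\tau$. It commutes with multiplication by $\jj$, so its coefficients are $2\times2$ matrices over $\mathbb K$. Let $f(\tau)\in\mathbb K$ be the upper right entry of the coefficient of $z$. By Proposition \ref{prop:unique},
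\begin{equation}\label{eq:pole}
\tau f(\tau)=-2s\qquad(1<\tau<3).
\end{equation}

Let $4n\le m$. Let $A$ be upper bidiagonal over $\mathbb K$, with distinct diagonal entries $\tau_1,\ldots,\tau_n$ in the disc $|\tau|<3$ and with ones on the superdiagonal. Take nonzero rows $v_j$ with $v_jA=\tau_jv_j$, and put $L_j=\mathrm{diag}(v_j,v_j)$. Then $L_j\Phi_A=\Phi_{\tau_j}L_j$, and coherence gives
\[
L_j\,\Delta_{\Phi_A,I}=\Delta_{\tau_j}L_j\qquad(j=1,\ldots,n).
\]
Let $X$ be the upper right block of the coefficient of $z$ in $\Delta_{\Phi_A,I}$. Then $v_jX=f(\tau_j)v_j$ for every $j$. The $v_j$ form a basis, so $X=g(A)$ for any polynomial $g$ that agrees with $f$ at the $\tau_j$. The upper right entry of $g(A)$ is the divided difference $f[\tau_1,\ldots,\tau_n]$.

If the rule is continuous, take $n=2$ and let $\tau_2\to\tau_1$. The models converge within their rank class, so $f[\tau_1,\tau_2]$ has a limit. If the rule is locally bounded and $m\ge12$, take $n=3$. Local boundedness at the model with all diagonal entries equal to $\tau_1$ gives
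\[
\bigl|f[\tau_1,\tau_2]-f[\tau_1,\tau_3]\bigr|=O(|\tau_2-\tau_3|)\qquad(\tau_2,\tau_3\to\tau_1),
\]
and the limit exists by the Cauchy criterion. In either case $f$ is complex differentiable at every point of the disc. By the identity theorem, \eqref{eq:pole} then holds at $\tau=0$, a contradiction.

\medskip
\noindent{\it Existence.}
For $m=1$ take $\Delta=\prod_\omega(1-z/\omega)^{r_\omega}$. For $m\le11$ use $P=P_\omega$ at every step, with \eqref{eq:real} at real frequencies. At non-real frequencies we construct a cutoff $\Psi$, as a function of $M$, with three properties:
\begin{enumerate}
\item[(a)] $LM=\tilde ML$ implies $L\Psi=\tilde\Psi L$;
\item[(b)] $\|\Psi\|$ is bounded when $\|M\|$ is bounded;
\item[(c)] $\Psi$ is continuous in $P$ if $m\le7$.
\end{enumerate}
By Proposition \ref{prop:seasonal}, (a) gives coherence and (c) gives continuity. By the same proposition, \eqref{eq:update} and \eqref{eq:inverse}, property (b) bounds each successive factor in terms of $\max_\omega\|P_\omega(\Phi)\|$. This quantity is continuous on rank classes, so the rule is locally bounded.

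Factor the minimal polynomial of $M$ as $q=q_+q_-$, with both factors monic, where $q_+$ collects the roots in the open upper half plane. Let $\lambda$ be such a root. Its generalized eigenspace is the direct sum of the generalized eigenspaces of $T$ for the two square roots of $\lambda$. On this space $S$ is invertible, because $S^2=I+M$. It interchanges the two summands and commutes with $M$. The Jordan blocks of $M$ at $\lambda$ therefore come in equal pairs, and the same blocks occur at $\bar\lambda$. Consequently
\begin{equation}\label{eq:count}
4\deg q_+\le m .
\end{equation}

With $\phi$ as in the proof of Theorem \ref{thm:upper} and $u=\xi+i\eta$, let
\[
\psi(u)=\phi(\eta)\sum_{j=0}^{13}\phi^{(j)}(\xi)\frac{(i\eta)^j}{j!}.
\]
This function is smooth, equals one for $|u|<1/4$, vanishes for $|u|>3/4$, and satisfies $\psi(\bar u)=\overline{\psi(u)}$. Apply $\bar\partial=(\partial_\xi+i\partial_\eta)/2$. The sum telescopes and $\phi'(\eta)$ vanishes near zero, so $\bar\partial\psi$ is $\eta^{13}$ times a smooth function of compact support. Define
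\begin{equation}\label{eq:HS}
\Psi=\frac1\pi\int_{\mathbb C}\bar\partial\psi(u)\,(M-uI)^{-1}\,d\xi\,d\eta ,
\end{equation}
taking the principal value over shrinking discs about the non-real eigenvalues. The two half planes give conjugate contributions, so it suffices to estimate the upper one.

Write $(M-uI)^{-1}=H(u)/q(u)$, where $H$ is a matrix polynomial whose coefficients are bounded in terms of $\|M\|$. For $\eta>0$ the integrand is $g(u)/q_+(u)$, with $g=\bar\partial\psi\cdot H/q_-$. The polynomial $q_-$ has at most eleven linear factors, each of modulus at least $\eta$. Hence $g=O(\eta^2)$ and $\nabla g=O(\eta)$, uniformly for bounded $\|M\|$. Extended by zero to $\eta\le0$, the function $g$ is continuously differentiable and supported in the unit disc, with uniform bounds on $g$ and $\nabla g$. It follows that
\[
h(\lambda)=\int\frac{g(u)}{u-\lambda}\,d\xi\,d\eta=\int\frac{g(u+\lambda)}{u}\,d\xi\,d\eta
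\]
is uniformly bounded and uniformly Lipschitz.

By \eqref{eq:count}, $\deg q_+\le2$. If $\deg q_+\le1$, the integral of $g/q_+$ is $\int g$ or a value of $h$. If $q_+$ has two distinct roots, it is $\{h(\lambda_1)-h(\lambda_2)\}/(\lambda_1-\lambda_2)$. If $q_+$ has a double root $\lambda$, subtract $g(\lambda)$ from $g(u)$ on $|u-\lambda|<1$. This leaves the principal value unchanged and makes the integrand $O(|u-\lambda|^{-1})$ there. In every case the integral exists and is uniformly bounded, which proves (b).

The matrix $\Psi$ is real and is a limit of linear combinations of resolvents, so it is a real polynomial in $M$. Property (a) follows from $L(M-uI)^{-1}=(\tilde M-uI)^{-1}L$. The Cauchy--Pompeiu formula states that
\[
\psi(\lambda)=\frac1\pi\int\frac{\bar\partial\psi(u)}{\lambda-u}\,d\xi\,d\eta .
\]
Suppose that $\psi$ is constant near an eigenvalue $\lambda$. Expanding the resolvent on the generalized eigenspace of $\lambda$, and differentiating this formula in $\lambda$, shows that $\Psi=\psi(\lambda)I$ on that space. Hence $\Psi$ is a cutoff.

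Finally let $m\le7$, so that $\deg q_+\le1$. Along a convergent sequence of idempotents $P$, the integrands in \eqref{eq:HS} converge almost everywhere. They are supported in the unit disc and are bounded in $L^{3/2}$, since $g$ is uniformly bounded and $q_+$ has at most one linear factor. By Vitali's convergence theorem the integrals converge. This proves (c). $\quad\Box$

\section*{References}
\begin{description}
\item Avron, J., Seiler, R. and Simon, B. (1994). The index of a pair of projections. {\it Journal of Functional Analysis} 120, 220--237.
\item Bauer, D. and Wagner, M. (2012). A state space canonical form for unit root processes. {\it Econometric Theory} 28, 1313--1349.
\item Bumby, R., Sontag, E. D., Sussmann, H. J. and Vasconcelos, W. (1981). Remarks on the pole-shifting problem over rings. {\it Journal of Pure and Applied Algebra} 20, 113--127.
\item Dyn'kin, E. M. (1975). An operator calculus based on the Cauchy--Green formula. {\it Journal of Soviet Mathematics} 4, 329--334.
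\item Franchi, M. and Paruolo, P. (2019). A general inversion theorem for cointegration. {\it Econometric Reviews} 38, 1176--1201.
\item Gohberg, I., Lancaster, P. and Rodman, L. (1982). {\it Matrix Polynomials}. Academic Press.
\item Helffer, B. and Sj\"ostrand, J. (1989). \'Equation de Schr\"odinger avec champ magn\'etique et \'equation de Harper. In {\it Schr\"odinger Operators}, Lecture Notes in Physics 345. Springer.
\item Howlett, P. and Beare, B. K. (2026). The natural components of an autoregressive time series on Banach space. arXiv:2609.17960.
\item Hylleberg, S., Engle, R. F., Granger, C. W. J. and Yoo, B. S. (1990). Seasonal integration and cointegration. {\it Journal of Econometrics} 44, 215--238.
\item Johansen, S. and Schaumburg, E. (1999). Likelihood analysis of seasonal cointegration. {\it Journal of Econometrics} 88, 301--339.
\item Kaliuzhnyi-Verbovetskyi, D. S. and Vinnikov, V. (2014). {\it Foundations of Free Noncommutative Function Theory}. American Mathematical Society.
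\item Niemiec, P. (2012). Functional calculus for diagonalizable matrices. arXiv:1211.7247.
\item Ojanguren, M. and Sridharan, R. (1971). Cancellation of Azumaya algebras. {\it Journal of Algebra} 18, 501--505.
\item Proietti, T. (1997). Short-run dynamics in cointegrated systems. {\it Oxford Bulletin of Economics and Statistics} 59, 405--422.
\item Roy, A. and McElroy, T. S. (2021). Constrained parameterization of reduced rank and co-integrated vector autoregression. arXiv:2104.02698.
\item Roy, A., McElroy, T. S. and Linton, P. (2019). Constrained estimation of causal invertible VARMA. {\it Statistica Sinica} 29, 455--478.
\end{description}

\end{document}
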